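# The Pessimistic Bilevel Problem with Nonconvex Blocks and Few Aggregates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The usual single-level reformulations of pessimistic bilevel problems need a convex lower level. We show that, in problems with block structure, convexity in a fixed number $d$ of aggregate quantities suffices for global approximation in polynomial time. The follower picks one point from each of $N$ arbitrary finite subsets of $[0,1]^d$. The leader influences these sets through separate choices tied by one budget constraint. Both objectives and an optional shared constraint are 1-Lipschitz functions of the sum of the picked points. The leader's objective is concave and the follower's functions are convex.

For every $\varepsilon>0$ we compute a decision whose pessimistic value exceeds the optimal value of the $\varepsilon$-perturbed problem by at most $\varepsilon$. The perturbation applies to the follower's optimality and, if present, to the shared constraint. The running time is $\Phi(d,\varepsilon)N^{O(d^2)}$ times a polynomial in the input length, where $\Phi$ is computable but very large. Thus the tolerance may be any fixed fraction of the size of a single block, and the degree of the polynomial does not depend on it. The exact problem is $\Sigma_2^p$-hard already for $d=2$.

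The proof rests on a separation theorem for nonconvex Minkowski sums that works below the Shapley–Folkman error. We also prove hardness when $d$ or $1/\varepsilon$ is unbounded, when the shared constraint has no tolerance, or when the leader's objective is convex.

**Keywords:** pessimistic bilevel programming, nonconvex lower level, approximation scheme, Shapley–Folkman lemma, flatness theorem

## 1 Introduction

In a bilevel problem a leader chooses $x\in X$, and a follower responds by solving a problem that depends on $x$. We study followers whose decision splits into $N$ blocks, such as firms, plants or indivisible units of output. Block $\nu$ contributes a vector from a set $A_\nu(x)\subset\mathbb R^d$, and only the sum of the contributions matters. The lower level problem is

$$
\begin{array}{ll}\underset{s}{\text{minimize}} & f(s)\\ \text{s.t.} & s\in A(x)\triangleq A_1(x)+\dots+A_N(x),\quad h(s)\le 0.\end{array}\tag{1}
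$$

Let $S(x)$ be its set of optimal points. A leader who guards against the worst optimal response solves

$$
\underset{x\in X}{\text{minimize}}\quad \psi(x)\triangleq\max_{s\in S(x)}F(s).\tag{PBP}
$$

Lampariello, Sagratella and Stein [13] treat pessimistic problems whose lower level is convex and whose upper level objective is concave in the response. Following [16, 21], they admit $\varepsilon$-optimal responses. They then turn the perturbed problem into a program with complementarity constraints. Their application, a regulator who sets quotas for firms sharing a few resources, has the form (1) with line segments $A_\nu(x)$. They leave open how to approximate the problem when smoothness and convexity are weakened.

We answer this question for lower levels of the form (1), with a leader who makes separate choices under one budget. The sets $A_\nu(x)\subset[0,1]^d$ are arbitrary finite sets. We only retain that $F$ is concave, that $f$ and $h$ are convex, and that all three are 1-Lipschitz. Let $v_\varepsilon$ be the optimal value of the problem in which optimality and the shared constraint in (1) are perturbed by $\varepsilon$. For fixed $d$ and $\varepsilon$, Theorem 3.3 finds in polynomial time a point $\widehat x$ with

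$$
\min_{x\in X}\psi(x)\ \le\ \psi(\widehat x)\ \le\ v_\varepsilon+\varepsilon .
$$

The objectives may range over intervals of length $N$, whereas the tolerance is a fraction of one block. The degree of the polynomial is $O(d^2)$ for every $\varepsilon$. Moreover, $\widehat x$ is taken from a list that is computed without knowing $F$, $f$ or $h$.

The reformulations in [13, 19, 22] use lower level convexity to reach a single level. The discretization method of [21] allows nonconvexity, but needs a fixed lower level feasible set and has no polynomial time bound. For integer followers, polynomial algorithms are known in fixed dimension [12], while basic bilevel knapsack problems are $\Sigma_2^p$-complete [6]. The closest bilevel approximation result we know is due to Chen, Wu and Zhang [8]. It concerns zero-sum packing interdiction, and its error is proportional to the optimal value. For *single-level* block-structured integer programs, Brinkop, Chen, Chen, Jansen and Zhang [5] obtain constraint violations that are a fraction of the largest coefficient.

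The additional difficulty in a bilevel problem is that the leader must exclude all bad responses at once. In the convex case a multiplier does this. For nonconvex blocks, the Shapley–Folkman lemma [18] and the resulting duality gap estimates [1, 4] show that multipliers still work up to an error of about $d$ blocks. Convexification cannot reach the accuracy considered here (Example 3.2).

Our main tool, Theorem 4.3, takes the place of the multiplier. If a Minkowski sum keeps a fixed positive distance from a convex set, then a bounded number of *additive* statistics of the summands proves that the two sets are disjoint. These statistics are determined by only $2d+1$ price vectors, however small the distance is.

Several ideas in the proof come from elsewhere. Proposition 4.1 adapts the grouping of similar blocks in [5] to sets of unbounded cardinality. The recursive use of flat directions goes back to Lenstra [15], and lattice-free polyhedra serve as dual objects in [2]. Objective-independent lists are in the spirit of approximate Pareto sets [17], and geometric rounding on a tree of logarithmic depth follows Lampis [14]. The use of a second response to bound the follower's optimal value comes from [13, 21, 22].

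Section 2 lists the assumptions, and section 3 states the main theorem. Section 4 develops the separation theorem, and section 5 gives the algorithm. Section 6 collects the hardness results, and section 7 returns to the regulator. Final remarks follow in section 8. Two longer proofs are in the appendix.

Norms and distances refer to the maximum norm unless indicated otherwise, and $B$ is its closed unit ball. For a compact set $K$ we write $\sigma_K(\alpha)=\max_{p\in K}\langle\alpha,p\rangle$ and $\operatorname{wid}_K(\alpha)=\sigma_K(\alpha)+\sigma_K(-\alpha)$.

## 2 Blanket assumptions on the blocks and the aggregates

A *menu* is a nonempty finite subset of $[0,1]^d$. We assume the following.

(i) The leader's feasible set is nonempty and has the form
$$X=\Big\{x\in X_1\times\dots\times X_n\ \Big|\ \sum_{i=1}^n c_i(x_i)\le V\Big\},$$
with explicitly listed finite sets $X_i$ and rational costs and budget.

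(ii) The blocks are partitioned into $n$ nonempty groups. For $\nu$ in group $i$, the set $A_\nu(x)$ depends only on $x_i$ and is an explicitly listed rational menu.

(iii) The functions $F,f,h:\mathbb R^d\to\mathbb R$ are 1-Lipschitz. At rational points they have rational values that can be computed in polynomial time.

(iv) $F$ is concave, and $f$ and $h$ are convex.

The shared constraint may be absent. In that case all conditions on $h$ below are omitted. We put $\psi(x)=+\infty$ if (1) is infeasible, and we denote the input length by $L$.

Assumption (iv) concerns only the aggregates. For example, a sum of arbitrary nonconvex block costs is one coordinate of $s$, and hence a linear function of $s$. The same holds for separable costs of the leader.

## 3 Perturbation and approximation of (PBP)

For a compact set $A\subset\mathbb R^d$ and $\tau\ge0$ define

$$
\begin{aligned}
\varphi_\tau[A]&\triangleq\min\{f(s)\mid s\in A,\ h(s)\le-\tau\},\\
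S_\tau[A]&\triangleq\{s\in A\mid h(s)\le\tau,\ f(s)\le\varphi_\tau[A]+\tau\},\\
\psi_\tau[A]&\triangleq\max\{F(s)\mid s\in S_\tau[A]\}.
\end{aligned}\tag{2}
$$

If the set in the first line is empty, we put $\varphi_\tau[A]=\psi_\tau[A]=+\infty$. Let

$$\psi_\tau(x)\triangleq\psi_\tau[A(x)],\qquad v_\tau\triangleq\min_{x\in X}\psi_\tau(x).$$

These values are nondecreasing in $\tau$, and $\psi_0=\psi$. Without a shared constraint, $\psi_\tau$ is exactly the perturbed objective of [13]. With a shared constraint, the leader also guards against errors of size $\tau$ in that constraint.

**Proposition 3.1** *If the compact sets $A$ and $A'$ have Hausdorff distance at most $\delta$, then $\psi_\tau[A]\le\psi_{\tau+2\delta}[A']+\delta$.*

**Proof.** Suppose the right-hand side is finite, and let $z'$ attain $\varphi_{\tau+2\delta}[A']$. A point of $A$ within $\delta$ of $z'$ shows that $\varphi_\tau[A]\le f(z')+\delta$. Given $s\in S_\tau[A]$, take $s'\in A'$ within $\delta$ of $s$. Then $h(s')\le\tau+\delta$ and $f(s')\le f(z')+\tau+2\delta$. Hence $s'\in S_{\tau+2\delta}[A']$, and $F(s)\le F(s')+\delta$. □

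The next example shows that small features of $A(x)$ can change the leader's value by an amount proportional to $N$.

**Example 3.2** Take any blocks with aggregate $s$, a convex $\frac12$-Lipschitz function $g\ge0$, and $\zeta\in(0,1]$. Add a coordinate $u$ and $M$ blocks, each of which contributes $0$ or $1$ to $u$ and nothing to $s$. The function

$$
f(s,u)=\max\Big\{g(s),\ \frac\zeta2\Big(1-\frac uM\Big)\Big\}+\frac{\zeta u}{4M}
$$

is convex and 1-Lipschitz. Put $\varepsilon=\zeta/16$.

- Suppose the follower can achieve $g=0$. Then the minimal value is $\zeta/4$, and $f\ge\zeta/4+\zeta(M-u)/(4M)$. Optimal responses have $u=M$, and $\varepsilon$-optimal ones have $u\ge3M/4$.
- Suppose $g\ge\zeta$ for every feasible response. Then $f=g+\zeta u/(4M)$. Optimal responses have $u=0$, and $\varepsilon$-optimal ones have $u\le M/4$.

In particular, let $F=u$, $g(s)=\frac12|s-\frac12|$ and $\zeta=\frac14$, and let the leader choose between the menus $\{0,\frac12,1\}$ and $\{0,1\}$ for a single block. The pessimistic values are $M$ and $0$, although the two convexified lower levels are identical. □

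Our main result is the following.

**Theorem 3.3** *There is a computable function $\Phi$ with the following property. Under the blanket assumptions, for rational $\varepsilon\in(0,1]$ and $\tau\ge0$, a deterministic algorithm computes in time $\Phi(d,\varepsilon)\,N^{O(d^2)}L^{O(1)}$:*

*(i) a set $\widetilde X\subseteq X$, independent of $F$, $f$, $h$ and $\tau$, such that*
$$\min_{x\in\widetilde X}\psi_\tau(x)\le v_{\tau+\varepsilon}+\varepsilon;$$

*(ii) a point $\widehat x\in\widetilde X$ and a bound $t\in\mathbb Q\cup\{+\infty\}$ such that*
$$\psi_\tau(\widehat x)\le t\le v_{\tau+\varepsilon}+\varepsilon.$$

The proof is given in section 5. The benchmark is the perturbed value, which may be much larger than $v_0$. Section 6 shows that it cannot be replaced by $v_0$ unless $\mathrm P=\mathrm{NP}$.

**Remark 3.4** Infinite sets $X_i$ and compact sets $A_\nu(x)$ can be treated by discretization. Suppose we are given finitely many options for each $i$, together with menus within Hausdorff distance $\delta/N$ of their true sets. Suppose also that the sets of every true option are within $\delta/N$ of the menus of a listed option of no greater cost. Run the algorithm on the finite instance with $\tau=2\delta$. Two applications of Proposition 3.1 give, for the true problem,
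$$\psi(\widehat x)\le\inf_X\psi_{\varepsilon+4\delta}+\varepsilon+2\delta .$$
Without a shared constraint, compactness gives $\psi_\tau(x)\searrow\psi(x)$ as $\tau\searrow0$. The bound then tends to $\inf_X\psi$ as $\varepsilon,\delta\searrow0$, whether or not this infimum is attained. □

## 4 Separating a Minkowski sum from a convex set

From now on $\delta$ is the reciprocal of a positive integer. The notation $O_*(\cdot)$ hides factors bounded by a computable function of $d$ and $\delta$. For a family $\mathbf A=(A_1,\dots,A_N)$ of menus we write $\Sigma\mathbf A=A_1+\dots+A_N$.

We use three classical results.

- *Shapley–Folkman lemma* [18]. Every point of $\sum_\nu\operatorname{conv}A_\nu\subset\mathbb R^d$ is a sum of points $p_\nu\in\operatorname{conv}A_\nu$ with $p_\nu\in A_\nu$ for all but at most $d$ indices.
- *Flatness theorem* (see [11]). If a convex body contains no point of a translated full-rank lattice, then some nonzero linear functional that is integral on the lattice has width on the body bounded by a computable function of the dimension.
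- *John's theorem* [10]. For every convex body $Z\subset\mathbb R^d$ there are a point $c$ and an ellipsoid $E$ centred at $0$ with $c+E\subseteq Z\subseteq c+dE$.

### 4.1 A lifting with boundedly many integer coordinates

Partition $[0,1]^d$ into $k=(d/\delta)^d$ *coarse cubes* of side $\delta/d$. Partition each of them into *fine cubes* of side $\delta/(dk)$. The *type* of a menu $A$ is the set of fine cubes that it meets. The *label* of a point $a\in A$ consists of the type of $A$ and the coarse cube containing $a$.

Number all possible labels by $1,\dots,D$, and note that $D=O_*(1)$. With the unit vectors $\mathbf e_j$ of $\mathbb R^D$, the lifted menu is

$$\widehat A\triangleq\{(a,\mathbf e_{j})\mid a\in A,\ j\text{ is the label of }a\}\subset\mathbb R^d\times\mathbb R^D .$$

Put $\gamma\triangleq\delta/(2D)$.

**Proposition 4.1** *If $(s,m)\in\sum_\nu\operatorname{conv}\widehat A_\nu$ and $\operatorname{dist}(m,\mathbb Z^D)\le\gamma$, then $\operatorname{dist}(s,\Sigma\mathbf A)\le3\delta$.*

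**Proof.** Let $A_{\nu j}$ consist of the points of $A_\nu$ with label $j$, and consider only pairs $(\nu,j)$ for which this set is nonempty. There are points $p_{\nu j}\in\operatorname{conv}A_{\nu j}$ and weights $w_{\nu j}\ge0$ with

$$
\sum_jw_{\nu j}=1,\qquad\sum_\nu w_{\nu j}=m_j,\qquad\sum_{\nu,j}w_{\nu j}p_{\nu j}=s.\tag{3}
$$

Let $m'$ be the integer vector nearest to $m$. It is nonnegative and vanishes wherever $m$ does. Over the labels of any one type, $m$ and $m'$ have the same sum, since both sums are integers and $\|m-m'\|_1\le\delta/2$. All blocks of one type have the same labels. We can therefore turn $m$ into $m'$ by moving a total weight of at most $\delta$ within blocks. This changes $s$ by at most $\delta$. It remains to prove the bound $2\delta$ for integral $m$.

Keep the points $p_{\nu j}$ fixed, and let $w$ be a vertex of the polytope defined by $w\ge0$ and (3). Consider the bipartite graph formed by the edges $(\nu,j)$ with $0<w_{\nu j}<1$. Let $I$ be its set of block nodes, and suppose it has $\ell$ label nodes, $q$ edges and $c$ components.

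The edge vectors with sum zero at every node form a space of dimension $q-|I|-\ell+c$. This dimension is at most $d$, since otherwise $w$ could be perturbed in two opposite directions within (3). All node sums in (3) are integers, so every node has degree at least two. Hence $q\ge2|I|$. Also, every component contains a cycle, so $c\le d$. Each component involves only one type, so $\ell\le ck$. It follows that
$$|I|\le d+\ell-c\le dk.$$

Each block outside $I$ puts all its weight on one label $j(\nu)$. Thus the numbers $r_j=\sum_{\nu\in I}w_{\nu j}$ are integers. By the integrality of transportation polytopes, we can assign an available label $j(\nu)$ to every $\nu\in I$ so that label $j$ is assigned $r_j$ times.

For fixed $j$, all sets $A_{\nu j}$ meet the same fine cubes. Their convex hulls are therefore within Hausdorff distance $\delta/(dk)$ of one another. For $r_j>0$, each of these hulls contains a point within $\delta/(dk)$ of the average $r_j^{-1}\sum_{\nu\in I}w_{\nu j}p_{\nu j}$. Summing over $I$ shows that $s$ is within $\delta$ of $\sum_\nu\operatorname{conv}A_{\nu j(\nu)}$.

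Each set $A_{\nu j(\nu)}$ has diameter at most $\delta/d$. By the Shapley–Folkman lemma, a further change of at most $\delta$ leads to a point of $\Sigma\mathbf A$. □

### 4.2 Separation by narrow integer directions

The next result concerns convex sets of arbitrary diameter. Its point is that the separating direction has bounded width.

**Proposition 4.2** *Let $K\subset\mathbb R^D$ be nonempty, compact and convex, with $\operatorname{dist}(K,\mathbb Z^D)>\gamma$. For every $m\in\mathbb Z^D$ there is $\alpha\in\mathbb Z^D$ with*
$$\|\alpha\|_1+\operatorname{wid}_K(\alpha)=O_*(1),\qquad\langle\alpha,m\rangle\ge\sigma_K(\alpha)+6 .$$

**Proof.** The body $K'=K+\gamma B$ contains no integer point. Its width
$$w(\alpha)\triangleq\operatorname{wid}_{K'}(\alpha)=\operatorname{wid}_K(\alpha)+2\gamma\|\alpha\|_1$$
is a norm. Starting with $r=0$, we construct linearly independent vectors $\alpha_1,\dots,\alpha_r\in\mathbb Z^D$ with $w(\alpha_i)=O_*(1)$. Let $W$ be their span. Since their entries are integers of size $O_*(1)$, Cramer's rule gives

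$$w(\alpha)=O_*(\|\alpha\|_1)\quad\text{for all }\alpha\in W.\tag{4}$$

Suppose that $m+W^\perp$ contains a point $q\in K+\frac\gamma2B$. Then $r<D$, because $m\notin K'$. Apply the flatness theorem to the slice $K'\cap(m+W^\perp)$ and the lattice $\mathbb Z^D\cap W^\perp$. This lattice is a direct summand of $\mathbb Z^D$. The resulting functional therefore extends to a vector $\beta\in\mathbb Z^D\setminus W$, whose width on the slice is $O_*(1)$.

Let $\sigma$ be the support function of $K'-q$. Then $\frac\gamma2\|\cdot\|_1\le\sigma\le w$. As $q$ is interior to $K'$, convex duality provides $\alpha^+,\alpha^-\in W$ such that the width of $\beta$ on the slice equals
$$\sigma(\beta+\alpha^+)+\sigma(-\beta+\alpha^-).$$
By subadditivity, $\sigma(\alpha^++\alpha^-)=O_*(1)$. Hence $\|\alpha^++\alpha^-\|_1=O_*(1)$, and (4) gives $w(\alpha^++\alpha^-)=O_*(1)$. Consequently,
$$w(\beta+\alpha^+)\le\sigma(\beta+\alpha^+)+\sigma(-\beta+\alpha^-)+\sigma(-\alpha^+-\alpha^-)=O_*(1).$$
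Round the coefficients of $\alpha^+$ in the basis $\alpha_1,\dots,\alpha_r$ to integers. This turns $\beta+\alpha^+$ into a vector $\alpha_{r+1}\in\mathbb Z^D\setminus W$ with $w(\alpha_{r+1})=O_*(1)$.

After at most $D$ such steps, $m+W^\perp$ misses $K+\frac\gamma2B$. Separation then gives $\alpha^*\in W$ with $\|\alpha^*\|_1=1$ and $\langle\alpha^*,m\rangle\ge\sigma_K(\alpha^*)+\gamma/2$.

Fix $\bar m\in K$ and put $T=\frac2\gamma\big(6+\sum_iw(\alpha_i)\big)$. Choose $t_i\in[-1,1]$ with $t_i\langle\alpha_i,m-\bar m\rangle\ge0$ such that $\alpha=T\alpha^*+\sum_it_i\alpha_i$ has integer coefficients in our basis. Then
$$\langle\alpha,m\rangle-\sigma_K(\alpha)\ge T\gamma/2-\sum_iw(\alpha_i)=6,$$
and $w(\alpha)=O_*(1)$ by (4). □

### 4.3 Additive statistics generated by $2d+1$ prices

Let $R$ be a positive integer. A *frame* is a tuple $\omega=(\mu^0,\mu^1,\dots,\mu^{2d})$ of vectors in $\mathbb R^d$ whose entries are multiples of $1/(RN)$ in $[-RN,RN]$. It generates the set

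$$\Theta(\omega)\triangleq\Big\{\Big(\sum_{l=1}^{2d}q_l\mu^l,\ \alpha\Big)\ \Big|\ q\in\mathbb Z^{2d},\ \alpha\in\mathbb Z^D,\ \|q\|\le R,\ \|\alpha\|\le R\Big\}.$$

An element of $\Theta(\omega)$ consists of prices for the aggregates and a bonus for each label.

The *base point* $b(A)$ of a menu $A$ is the lexicographically first maximizer of $\langle\mu^0,\cdot\rangle$ on $A$. Let $\widehat b(A)\in\widehat A$ be its lift. The *gain* under $\theta\in\Theta(\omega)$ is

$$G_\theta(A)\triangleq\sigma_{\widehat A}(\theta)-\langle\theta,\widehat b(A)\rangle\ \ge 0 .$$

For a family $\mathbf A$, we define $b(\mathbf A)$, $\widehat b(\mathbf A)$ and $G_\theta(\mathbf A)$ by summing over its menus.

**Theorem 4.3** *There is a computable integer $R=R(d,\delta)$ with the following property. Let $\mathbf A$ be a family of $N$ menus, and let $C\subseteq[0,N]^d$ be compact and convex with $\operatorname{dist}(\Sigma\mathbf A,C)>5\delta$. Then there is a frame $\omega$ such that every family $\mathbf A'$ with*

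$$
\|b(\mathbf A')-b(\mathbf A)\|\le\frac1{RN},\qquad G_\theta(\mathbf A')\le\Big(1+\frac1R\Big)G_\theta(\mathbf A)+1\quad\text{for all }\theta\in\Theta(\omega)\tag{5}
$$

*satisfies $\Sigma\mathbf A'\cap C=\emptyset$.*

The proof is in appendix A. Note that $C$ may lie deep inside the convex hull of $\Sigma\mathbf A$.

Two features of the theorem make the degree in Theorem 3.3 independent of $\varepsilon$. There are only $O_*(N^{2d(2d+1)})$ frames. In addition, the gains are nonnegative and are needed only up to a constant relative error.

## 5 How to compute the leader's decision

Fix $R$ as in Theorem 4.3, and put $\mathbf A(x)=(A_1(x),\dots,A_N(x))$.

Round every menu point down to the grid $(\delta/N)\mathbb Z^d$, and let $\bar A(x)$ be the sum of the rounded menus. This set has $O_*(N^{2d})$ points and can be computed by adding one menu at a time. Its Hausdorff distance from $A(x)$ is at most $\delta$. Base points and gains will always refer to the unrounded menus.

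### 5.1 A list of candidates

**Proposition 5.1** *In time $O_*(N^{O(d^2)}L^{O(1)})$ one can compute, without using $F$, $f$ or $h$, a set $\widetilde X\subseteq X$ with the following property. Let $x\in X$ and $z\in A(x)$, and let $C\subseteq[0,N]^d$ be compact and convex with $\operatorname{dist}(A(x),C)>5\delta$. Then some $\widetilde x\in\widetilde X$ satisfies*
$$A(\widetilde x)\cap C=\emptyset,\qquad\operatorname{dist}(z,A(\widetilde x))\le\delta .$$

**Proof.** We run the following procedure for every frame $\omega$.

Arrange the $n$ groups as the leaves of a binary tree with at most $H=\lceil\log_2n\rceil+1$ levels, and put $\eta=1/(2RH)$. A *record* at a node consists of an option $x_i$ for every group below that node, together with a point $\bar z$ in the sum of the corresponding rounded menus. Its cost, its base point $b$ and its gains $G_\theta$ are the sums over these groups. If there are $r$ such groups, put $G_\theta^+=G_\theta+r/(2n)$. This quantity is positive and additive. The *key* of the record is

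$$\Big(\bar z,\ \lfloor2nRN\,b\rfloor,\ \big(\lfloor\log_{1+\eta}G_\theta^+\rfloor\big)_{\theta\in\Theta(\omega)}\Big).$$

At a leaf, generate all records. At an inner node, combine all pairs of records kept at its two children. In both cases keep one cheapest record for each key. Add to $\widetilde X$ the decisions of the records kept at the root whose cost is at most $V$.

Consider a subtree with $a$ nodes and $\ell$ levels. By induction, every possible record at its root has a kept representative such that

- the point $\bar z$ is the same and the cost is no greater;
- the base point differs by at most $a/(2nRN)$;
- each $G_\theta^+$ is larger by a factor of at most $(1+\eta)^\ell$.

The whole tree has fewer than $2n$ nodes, and $(1+\eta)^H\le1+1/R$.

Given $x$, $z$ and $C$, take the frame from Theorem 4.3 for $\mathbf A(x)$ and $C$. Obtain $\bar z$ by rounding the summands of $z$. The representative $(\widetilde x,\bar z)$ of $(x,\bar z)$ has $\widetilde x\in\widetilde X$, and $\mathbf A'=\mathbf A(\widetilde x)$ satisfies (5). Hence $A(\widetilde x)\cap C=\emptyset$. Both $z$ and some point of $A(\widetilde x)$ lie in $\bar z+[0,\delta]^d$, which gives the distance bound.

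The first two parts of a key take $O_*(N^{5d})$ values. Each $G^+_\theta$ lies between $1/(2n)$ and $O_*(N^2)$, so it contributes $O_*(\log^2(2N))$ values. Since $|\Theta(\omega)|=O_*(1)$, the last part takes $O_*\big((\log 2N)^{O_*(1)}\big)=O_*(N)$ values. Thus there are $O_*(N^{5d+1})$ keys at each node. Together with the number of frames, this gives the running time. □

### 5.2 Proof of Theorem 3.3

Put $\delta=1/\lceil10/\varepsilon\rceil$ and compute $\widetilde X$. This set is nonempty, as Proposition 5.1 with $C=\emptyset$ shows. We claim that

$$\min_{\widetilde X}\psi_\tau\le v_{\tau+6\delta}+6\delta\qquad\text{for every }\tau\ge0.\tag{6}$$

We may assume that $T=v_{\tau+6\delta}$ is finite. Let $x$ attain this value, and let $z$ attain $\varphi_{\tau+6\delta}[A(x)]$. By assumption (iv), the compact set

$$C=\{s\in[0,N]^d\mid h(s)\le\tau,\ \ f(s)\le f(z)+\tau+\delta,\ \ F(s)\ge T+6\delta\}$$

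is convex. A point of $A(x)$ within $5\delta$ of $C$ would belong to $S_{\tau+6\delta}[A(x)]$ and have $F\ge T+\delta$. This is impossible, so Proposition 5.1 applies.

The resulting $\widetilde x$ has a response within $\delta$ of $z$. Hence $\varphi_\tau[A(\widetilde x)]\le f(z)+\delta$. Every $s\in S_\tau[A(\widetilde x)]$ therefore satisfies the first two inequalities in the definition of $C$. Since $s\notin C$, it has $F(s)<T+6\delta$. This proves (6), and with it assertion (i).

For (ii), let $\widehat x$ minimize $\psi_{\tau+2\delta}[\bar A(x)]$ over $x\in\widetilde X$, and let $t$ be the minimal value plus $\delta$. These values are found by inspecting the points of $\bar A(x)$. Two applications of Proposition 3.1, followed by (6) with $\tau+4\delta$ in place of $\tau$, give

$$\psi_\tau(\widehat x)\le t\le\min_{\widetilde X}\psi_{\tau+4\delta}+2\delta\le v_{\tau+10\delta}+8\delta\le v_{\tau+\varepsilon}+\varepsilon .\qquad\square$$

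**Remark 5.2** The same list serves an optimistic leader, even if $F$ is not concave. Given $x\in X$ and $z\in S(x)$, apply Proposition 5.1 to
$$C=\{s\in[0,N]^d\mid h(s)\le-5\delta,\ f(s)\le f(z)-6\delta\}.$$
This yields $\widetilde x\in\widetilde X$ and $\widetilde z\in S_{7\delta}[A(\widetilde x)]$ with $F(\widetilde z)\le F(z)+\delta$. □

## 6 The limits of tractability at a glance

Theorem 3.3 computes, in particular, a number $t$ with

$$v_0\le t\le v_\varepsilon+\varepsilon.\tag{7}$$

**Theorem 6.1** *Computing $t$ as in (7) is hard in each of the following settings. There is no shared constraint except in (e), and all assumptions that are not mentioned remain in force.*

| | Dimension $d$ | Tolerance | Modification | Hardness |
|---|---|---|---|---|
| (a) | $2$ | $\varepsilon$ given in binary | none | $\Sigma_2^p$-hard |
| (b) | $4$ | $1/\varepsilon$ given in unary | none | NP-hard |
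| (c) | part of the input | $1/32$ | none | $\Sigma_2^p$-hard |
| (d) | parameter | $1/32$ | none | W[1]-hard |
| (e) | $3$ | $1/32$ | both conditions on $h$ in (2) read $h\le0$ | $\Sigma_2^p$-hard |
| (f) | $6$ | $1$ | $F$ is convex instead of concave | NP-hard |

*For $d=2$ it is also $\Sigma_2^p$-hard to approximate $v_0$ within $N/5$.*

The proof is in appendix B. Under the usual complexity assumptions, (b) excludes a running time polynomial in $1/\varepsilon$, and (d) shows that the degree must grow with $d$. By (e) and (f), neither the tolerance in the shared constraint nor the concavity of $F$ can be dropped.

## 7 An application to quota regulation

Consider the market of [13, section 7], now with indivisible goods. Let $i$ range over the pairs of a firm and a good. The regulator chooses nonnegative integers $x_i^-,x_i^+$ with
$$x_i^-+x_i^+\le u_i-l_i,\qquad\sum_i\big((x_i^-)^2+(x_i^+)^2\big)\le V.$$
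The integer bounds $0\le l_i\le u_i$ are given in unary. The output $q_i$ must be an integer in $[l_i+x_i^-,\,u_i-x_i^+]$.

We allow arbitrary tabulated production costs $k_i(q_i)$ and resource requirements $r_i(q_i)\in\mathbb Q^m$. This covers set-up costs and economies of scale. With prices $p_i$, block $i$ contributes
$$\big(p_iq_i,\ \ k_i(q_i)-p_iq_i,\ \ r_i(q_i)\big)\in\mathbb R^{m+2}.$$
The first aggregate is the consumers' expenditure $F$, and the second is the firms' total loss $f$. The function $h$ is the largest excess of resource use over capacity. As in [13], the firms' responses are the minimizers of total loss.

Let $U$ bound the absolute values of all entries of the contributions. The map $a\mapsto(a+U\mathbf 1)/(2U)$ sends the contributions into the unit cube, and Theorem 3.3 applies with tolerance $\varepsilon/2$.

**Corollary 7.1** *For fixed $m\ge1$ and $\varepsilon>0$, one can compute quotas whose worst-case expenditure is at most $v_{\varepsilon U}+\varepsilon U$, measured in the original units. The running time is a polynomial of degree $O(m^2)$.*

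If costs and resource requirements are linear, we can split $q_i$ into $u_i$ unit blocks, each of which the regulator makes compulsory, optional or forbidden. Then $U$ need only bound the coefficients for *one unit* of output. The tolerance is thus independent of both the number of firms and their production volumes.

If excess resources can be bought at fixed prices, the capacities become a convex Lipschitz term of $f$. There is then no shared constraint, and the benchmark is the perturbation of [13] itself.

## 8 Final remarks

Within the block model, the convex-concave assumptions of [13] are needed only for the aggregates. For a fixed number of aggregates, every fixed positive tolerance permits global approximation in polynomial time, although the exact problem is $\Sigma_2^p$-hard.

The function $\Phi$ produced by our proof is far too large for computation, and we do not propose the algorithm as a numerical method. It remains open whether $\Phi$ can be made moderate and whether the degree $O(d^2)$ can be reduced to $O(d)$. The results also do not cover a regulator who guards against all generalized Nash equilibria of the firms, rather than the minimizers of their total loss.

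## Appendix

### A Proof of Theorem 4.3

We may assume $C\ne\emptyset$. All constants hidden in $O_*$ in this proof are independent of $R$. We choose $R$ sufficiently large in terms of them.

Suppose first that $\operatorname{dist}(\operatorname{conv}\Sigma\mathbf A,C)>\delta$. Then some $\lambda$ with $\|\lambda\|_1=1$ satisfies $\langle\lambda,s-c\rangle\le-\delta$ for all $s\in\Sigma\mathbf A$ and $c\in C$. Round $\lambda$ to a grid vector $\mu^0$, and complete the frame arbitrarily. For $s'\in\Sigma\mathbf A'$ and $c\in C$, condition (5) gives
$$\langle\mu^0,s'-c\rangle\le\langle\mu^0,b(\mathbf A')-c\rangle\le-\delta+(d+2)/R<0 .$$
This proves the assertion in the first case.

Now let $\operatorname{dist}(\operatorname{conv}\Sigma\mathbf A,C)\le\delta$. We treat the enlarged target as an additional block and put

$$\widehat A_0=-(C+2\delta B)\times\{0\},\qquad P=\sum_{\nu=0}^N\operatorname{conv}\widehat A_\nu,\qquad K=\{m\mid(0,m)\in P\}.$$

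The projection $P_0$ of $P$ onto $\mathbb R^d$ satisfies

$$\delta B\subseteq P_0\subseteq3NB.\tag{8}$$

In particular, $K$ is nonempty. Fix a point $\bar p=(0,\bar m)\in P$.

**Step 1: a bounded number of prices.** Since $\operatorname{dist}(\Sigma\mathbf A,C+2\delta B)>3\delta$, Proposition 4.1 gives $\operatorname{dist}(K,\mathbb Z^D)>\gamma$. By Proposition 4.2, there is a set $\mathcal N=-\mathcal N\subset\mathbb Z^D$ of vectors with $\|\alpha\|_1+\operatorname{wid}_K(\alpha)=O_*(1)$ such that

$$\text{for every }m\in\mathbb Z^D\text{ some }\alpha\in\mathcal N\text{ satisfies }\langle\alpha,m\rangle\ge\sigma_K(\alpha)+6.\tag{9}$$

For $\alpha\in\mathcal N$, the concave function $s\mapsto\max\{\langle\alpha,m\rangle\mid(s,m)\in P\}$ has a supergradient $-\lambda_\alpha$ at $0$, by (8). Thus $\theta_\alpha=(\lambda_\alpha,\alpha)$ satisfies

$$\sigma_P(\theta_\alpha)=\sigma_K(\alpha).\tag{10}$$

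**Step 2: these functionals vary little on a common cap of $P$.** Apply John's theorem to the polar body $P_0^\circ=\{\lambda\mid\sigma_{P_0}(\lambda)\le1\}$. We obtain
$$\lambda^0+E\subseteq P_0^\circ\subseteq\lambda^0+dE .$$
Let $|\cdot|_E$ be the Euclidean norm with unit ball $E$. Since $0\in P_0^\circ$, we have

$$|\lambda^0|_E\le d,\qquad|\lambda|_E\le2d\,\sigma_{P_0}(\lambda)\quad\text{for all }\lambda.\tag{11}$$

Consider the cap $Q=\{(s,m)\in P\mid\langle\lambda^0,s\rangle\ge-1\}$. For $(s,m)\in Q$ and $\lambda\in E$ we have $\langle\lambda^0\pm\lambda,s\rangle\le1$. Hence

$$|\langle\lambda,s\rangle|\le2|\lambda|_E\quad\text{for all }(s,m)\in Q\text{ and }\lambda\in\mathbb R^d.\tag{12}$$

Let $p=(s,m)\in Q$. By (10), both $\langle\theta_\alpha,p-\bar p\rangle$ and $\langle\theta_{-\alpha},p-\bar p\rangle$ are at most $\operatorname{wid}_K(\alpha)$. Their sum is $\langle\lambda_\alpha+\lambda_{-\alpha},s\rangle$. Equation (10) also gives $\sigma_{P_0}(\lambda_\alpha+\lambda_{-\alpha})\le\operatorname{wid}_K(\alpha)$. By (11) and (12), the sum therefore has absolute value $O_*(1)$. We conclude that

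$$|\langle\theta_\alpha,p-\bar p\rangle|=O_*(1)\quad\text{for all }p\in Q,\ \alpha\in\mathcal N.\tag{13}$$

**Step 3: $d$ simple directions control the norm $|\cdot|_E$.** For $\nu=0,\dots,N$, choose $p^0_\nu\in\widehat A_\nu$ maximizing $\langle(\lambda^0,0),\cdot\rangle$. Their sum $p^0=(s^0,m^0)$ satisfies $0\le\langle\lambda^0,s^0\rangle\le1$.

A *move* in block $\nu$ is a difference $p_\nu-p_\nu^0$ with $p_\nu\in\widehat A_\nu$. No move increases $\langle(\lambda^0,0),\cdot\rangle$. We call the last $D$ coordinates of a move its *pattern*. A pattern is zero or a difference of two unit vectors, so there are at most $D^2$ patterns.

Take a sum of moves in distinct blocks with a common pattern $e$, and multiply it by a number in $[0,1]$. The result has the form $(u,\rho e)$ with $\rho\ge0$. Let $\mathcal U$ be the compact set of all such vectors with $\langle\lambda^0,u\rangle\ge-1$. Both $p^0$ and $p^0+\mathcal U$ lie in $Q$. Hence (13) yields

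$$|\langle\lambda_\alpha,u\rangle+\rho\langle\alpha,e\rangle|=O_*(1)\quad\text{for all }(u,\rho e)\in\mathcal U,\ \alpha\in\mathcal N.\tag{14}$$

We claim that

$$|\lambda|_E\le5dD^2\max_{(u,\rho e)\in\mathcal U}|\langle\lambda,u\rangle|\quad\text{for all }\lambda.\tag{15}$$

By homogeneity and symmetry, we may assume $|\lambda|_E=5d$ and $\langle\lambda,s^0\rangle\le0$. By (11), $\sigma_{P_0}(\lambda^0+\lambda)\ge2$. So there is one move in each block such that the sum $u$ of their $\mathbb R^d$-parts satisfies $\langle\lambda^0+\lambda,s^0+u\rangle\ge2$. With $r=-\langle\lambda^0,u\rangle\ge0$, this gives $\langle\lambda,u\rangle\ge1+r$.

Divide these moves by $1+r$ and group them by pattern. The sum of each group lies in $\mathcal U$. On at least one of these sums, $\lambda$ takes a value of at least $1/D^2$. This proves (15).

Choose $(u_l,\rho_le_l)\in\mathcal U$, $l=1,\dots,d$, maximizing $|\det(u_1,\dots,u_d)|$. The determinant is nonzero by (15). By maximality, every $u$ occurring in $\mathcal U$ is a combination of $u_1,\dots,u_d$ with coefficients in $[-1,1]$. Therefore

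$$|\lambda|_E\le5d^2D^2\max_l|\langle\lambda,u_l\rangle|\quad\text{for all }\lambda.\tag{16}$$

**Step 4: reduction to $2d$ generators.** Define $\xi^1,\dots,\xi^d\in\mathbb R^d$ by $\langle\xi^l,u_l\rangle=-\rho_l$ and $\langle\xi^l,u_{l'}\rangle=0$ for $l'\ne l$. By (14) and (16), the vector
$$\widetilde\lambda_\alpha=\lambda_\alpha-\sum_{l=1}^d\langle\alpha,e_l\rangle\xi^l$$
satisfies $|\widetilde\lambda_\alpha|_E=O_*(1)$.

Let $\xi^{d+1},\dots,\xi^{2d}$ be an orthonormal basis for $|\cdot|_E$, divided by $d$. There is $y_\alpha\in E$ such that $\widetilde\lambda_\alpha+\lambda^0+y_\alpha$ is an integer combination of these vectors, and its coefficients are $O_*(1)$. Hence

$$\lambda'_\alpha\triangleq\lambda_\alpha+\lambda^0+y_\alpha=\sum_{l=1}^{2d}q_{\alpha l}\,\xi^l\qquad\text{with }q_\alpha\in\mathbb Z^{2d},\ \|q_\alpha\|=O_*(1).$$

Since $\lambda^0+y_\alpha\in P_0^\circ$, we have $\sigma_P(\lambda'_\alpha,\alpha)\le\sigma_K(\alpha)+1$. By (11) and (12), the estimate (13) also holds for $(\lambda'_\alpha,\alpha)$.

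Every $(s,m)\in P$ has $\|m\|_1=N$. Together with (8), this gives
$$\delta\|\lambda'_\alpha\|_1-N\|\alpha\|\le\sigma_P(\lambda_\alpha',\alpha)\le N\|\alpha\|+1 .$$
Thus $\|\lambda'_\alpha\|_1=O_*(N)$.

We next replace the $\xi^l$ by generators of controlled size. Choose $q_{\alpha_1},\dots,q_{\alpha_j}$, with $j\le2d$, as a basis of the span of all $q_\alpha$. By Cramer's rule, there is an integer $\Delta\ge1$ such that every $\Delta q_\alpha$ is an integer combination of this basis with coefficients $O_*(1)$. So every $\lambda'_\alpha$ is such a combination of the vectors $\lambda'_{\alpha_l}/\Delta$, whose norms are $O_*(N)$.

Round these vectors to multiples of $1/(RN)$ to obtain $\mu^1,\dots,\mu^j$, and put $\mu^l=0$ for $l>j$. Round $\lambda^0$, which has $\|\lambda^0\|_1\le1/\delta$, to obtain $\mu^0$. For large $R$, these vectors form a frame $\omega$, and the same integer combinations define elements $\theta''_\alpha=(\lambda''_\alpha,\alpha)\in\Theta(\omega)$.

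The rounding errors are $O_*(1/(RN))$. By (8), for large $R$ we therefore have

$$\sigma_P(\theta''_\alpha)\le\sigma_K(\alpha)+2,\qquad|\langle\theta''_\alpha,p-\bar p\rangle|=O_*(1)\ \text{ on }Q,\qquad\|\lambda_\alpha''\|_1=O_*(N),\tag{17}$$

as well as $|\langle\mu^0-\lambda^0,s\rangle|\le1$ on $P_0$.

**Step 5: transfer to $\mathbf A'$.** Add to $\widehat b(\mathbf A)$ a maximizer of $\langle(\mu^0,0),\cdot\rangle$ on $\widehat A_0$. The resulting point $\widehat p$ maximizes this functional on $P$, and the maximal value is nonnegative. Hence $\widehat p\in Q$. For $\theta=\theta''_\alpha$, the estimates (17) give
$$G_\theta(\mathbf A)\le\sigma_P(\theta)-\langle\theta,\widehat p\rangle\le\operatorname{wid}_K(\alpha)+2+\langle\theta,\bar p-\widehat p\rangle=O_*(1).$$
For large $R$, condition (5) therefore implies

$$G_{\theta}(\mathbf A')\le G_{\theta}(\mathbf A)+2,\qquad|\langle\lambda''_\alpha,b(\mathbf A')-b(\mathbf A)\rangle|\le1.\tag{18}$$

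Suppose that $s'\in\Sigma\mathbf A'\cap C$. Lift its summands to obtain a point $(s',m')$. Write $\widehat b(\mathbf A)=(b,m_b)$ and $\widehat b(\mathbf A')=(b',m_b')$, and consider the integer vector $m=m'-m'_b+m_b$.

Let $\alpha\in\mathcal N$ and $\theta=\theta_\alpha''$. By the definition of the gain,
$$\langle\lambda''_\alpha,s'-b'\rangle+\langle\alpha,m'-m_b'\rangle\le G_\theta(\mathbf A').$$
Using (18), then $(-s',0)\in\widehat A_0$, and finally (17), we obtain

$$
\begin{aligned}
\langle\alpha,m\rangle&\le G_\theta(\mathbf A)+\langle\theta,\widehat b(\mathbf A)\rangle+\langle\theta,(-s',0)\rangle+3\\
&\le\sigma_P(\theta)+3\ \le\ \sigma_K(\alpha)+5 .
\end{aligned}
$$

This holds for every $\alpha\in\mathcal N$ and contradicts (9). □

### B Proof of Theorem 6.1

In (a)–(e) we construct blocks and a function $g$ such that, for each $x$, the minimum of $g$ over the feasible responses is either $0$ or at least $\zeta$. We then apply Example 3.2 with $\varepsilon=\zeta/16$, taking $M\ge2$ so large that $M\ge N/2$.

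Let $F=u$. If some $x$ forces $g\ge\zeta$, then $v_0=0$ and $v_\varepsilon\le M/4$. Otherwise $v_0=M$. A number $t$ as in (7) distinguishes the two cases, and so does an approximation of $v_0$ within $N/5$. The budget is inactive unless mentioned.

**(a)** Given nonnegative integers $a_i$, $b_j$ and $T$, it is $\Sigma_2^p$-complete to decide whether some binary $x$ satisfies $a^Tx+b^Ty\ne T$ for all binary $y$ [3]. Let $Z\ge1$ be the largest of these numbers. Use the menus $\{a_ix_i/Z\}$ and $\{0,b_j/Z\}$, with $g(s)=\frac12|s-T/Z|$ and $\zeta=1/(2Z)$. This also proves the last assertion of the theorem.

**(b)** We reduce from vertex cover, using an encoding similar to one in [8]. Let the graph have vertices $1,\dots,p$. Vertex $i$ has the menu $\{0,(1,i,i^2)\}$, which the leader may replace by $\{0\}$ at cost one. The budget is the allowed size of the cover. One further block has the menu
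$$\{(0,\ 2p-i-j,\ 2p^2-i^2-j^2)\mid ij\text{ is an edge}\}.$$
An unordered pair is determined by its sum and its sum of squares. So the target $(2,2p,2p^2)$ is reachable exactly when some edge is uncovered. Divide all vectors by $2p^2$, let $g$ be half the distance to the scaled target, and take $\zeta=1/(4p^2)$.

**(c)** For a formula in conjunctive normal form with variables $x$ and $y$, it is $\Sigma_2^p$-complete to decide whether some assignment of $x$ makes it unsatisfiable [20]. Use one coordinate per clause and one block per variable. A truth value contributes the indicator vector of the clauses that it satisfies. The leader fixes the $x$-blocks, and the follower chooses in the $y$-blocks. Take $g(s)=\frac12\max_j(1-s_j)_+$ and $\zeta=\frac12$.

**(d)** Bin packing with unary sizes is W[1]-hard when parameterized by the number of bins [9]. Use one coordinate per bin. An item of size $a_i$ is a group of $a_i$ singleton blocks, each contributing the unit vector of the bin chosen by the leader. For capacity $T$, take $g(s)=\frac12\max_j(s_j-T)_+$ and $\zeta=\frac12$. Here we use $F=M-u$. By Example 3.2, $v_\varepsilon\le M/4$ if a packing exists, and $v_0=M$ otherwise.

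**(e)** With the data of (a), use the menus
$$\{(a_ix_i/Z,0),(0,1)\},\qquad\{(0,0),(b_j/Z,0)\},\qquad\{(0,0),(T/Z,1)\},$$
the last of them once. Let $h=|s_1-T/Z|$. A feasible response always exists. One with $s_2=0$ exists exactly when $a^Tx+b^Ty=T$ for some binary $y$. Take $g=|s_2|/2$ and $\zeta=\frac12$.

**(f)** For systems of $O(n)$ subsets of an $n$-element set, it is NP-hard to distinguish discrepancy $0$ from discrepancy $\Omega(\sqrt n)$ [7]. Let the matrix $W$ consist of the incidence rows and their negatives, and let $r=O(n)$ be its number of rows. The discrepancy of $x\in\{-1,1\}^n$ is $\max_j(Wx)_j$.

Put $q=\lceil r^{1/5}\rceil$, and choose distinct points $y_1,\dots,y_r\in\{0,1/q,\dots,1\}^5$. Block $i$ has the menu
$$\Big\{\Big(y_l,\ \|y_l\|_2^2-\frac{x_iW_{li}}{2q^2}\Big)\ \Big|\ l=1,\dots,r\Big\}\subset\mathbb R^6 .$$
At its $l$-th point, the affine function $(y,u)\mapsto2\langle y_j,y\rangle-u-\|y_j\|_2^2$ has the value
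$$-\|y_j-y_l\|_2^2+x_iW_{li}/(2q^2).$$
Distinct points $y_l$ are at least $1/q$ apart, so the maximum over $l$ is attained at $l=j$.

Let $f=0$, and take the convex function
$$F(y,u)=\max_j\big(2\langle y_j,y\rangle-u-n\|y_j\|_2^2\big).$$
For every $\tau$ we obtain $\psi_\tau(x)=\max_j(Wx)_j/(2q^2)$. Hence $v_0=v_1$ is either $0$ or $\Omega(n^{1/10})$. Translating and rescaling the last coordinate of the menus, and dividing $F$ by an absolute constant, restores assumptions (ii) and (iii). For large $n$, the bounds (7) distinguish the two cases. □
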